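# The Cost of Node Degree in Graphical Model Selection for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover the conditional independence graph of a $p$-dimensional stationary Gaussian time series, for every value of the maximum degree. The spectral density matrix has eigenvalues in a fixed interval $[1,B]$, and its entries have $s$-th derivatives bounded by $\mu$. Each edge has root-mean-square partial coherence at least $\rho$. For small $\rho$, and $\mu$ at most polynomial in $1/\rho$, our lower and upper bounds agree up to a factor $\log p$ and powers of $\log(1/\rho)$. The upper bound is attained in polynomial time.

At this precision the degree costs nothing when the samples are independent. Under temporal correlation it costs a polynomial factor, and for fixed $\mu>0$ the exponent of the sample size passes through infinitely many phases as the degree grows. We also treat the autocorrelation moment of Hannak, Jung and Goertz when the degree is unrestricted, $p>\rho^{-2}$ and $\log p=\rho^{-o(1)}$. Any fixed positive bound on this moment raises the sample size from $\rho^{-2+o(1)}$ to $\rho^{-4+o(1)}$.

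## 1. Introduction

The conditional independence graph (CIG) of a stationary vector process $\mathbf x[t]\in\mathbb R^p$ has one node per scalar component. Two nodes are joined if the corresponding series are dependent given all the others [2]. Graphical model selection is the task of finding this graph from $N$ consecutive samples.

Hannak, Jung and Goertz [1] asked how $N$ must scale with the dimension $p$, the maximum degree $d_{\max}$ and the minimum edge strength $\rho$, assuming only that the entries of the spectral density matrix (SDM) are smooth. Following the analysis of independent samples in [3], they showed that order $\rho^{-2}\log p$ samples are necessary. They attained this order for $d_{\max}=1$ and white noise passed through a common scalar filter. From this they concluded that the required sample size does not depend on the correlation width.

For general processes, sufficient conditions are known for selection, estimation and inference [4, 5, 6, 7, 8]. The sample complexity of a related model with independent, non-identically distributed observations is studied in [9]. We know of no earlier lower bound in which degree and smoothness interact.

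We give bounds that match, up to logarithms, at all degrees. They show that the conclusion of [1] does not extend beyond its special case, and that the degree enters in two ways.

- The effect of one edge can be spread over about $d_{\max}^2$ entries of the SDM. An edge can therefore vary much faster in frequency than any single entry does.
- A narrow frequency band may contain fewer samples than a node has neighbors. An edge can then be masked by a chain of $q$ weak couplings among the neighbors. Each chain length gives its own lower bound.

Several ingredients have precedents. Random signs on frequency bands are standard in nonparametric testing [10], and we pass to independent frequencies as in [15]. Kong and Valiant [11] estimate functionals of an inverse covariance matrix from fewer samples than variables by polynomial approximation. Related lower bounds appear in [11, 12]. Truncating multilinear expansions by products of resolutions comes from the theory of higher-order influence functions [13]. Our neighborhood search is a form of forward regression [14].

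Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2[0,1]$ norm. As in [5], $\|\cdot\|_\infty$ is the largest modulus of a matrix entry. The principal submatrix of $S$ on an index set $T$ is $S_T$, and $e_r$ is the $r$-th unit vector.

## 2. Problem Formulation

Let $\mathbf x[t]$ be a real, zero-mean, stationary Gaussian process. Its autocorrelation function is $R[k]=\mathrm E\,\mathbf x[k]\mathbf x[0]^T$ and its SDM is $S(\theta)=\sum_kR[k]e^{-2\pi\mathrm i k\theta}$. We assume
$$I\preceq S(\theta)\preceq BI. \tag{1}$$
Put $\Theta=S^{-1}$. Distinct nodes $r,r'$ are adjacent in the CIG exactly when $\Theta_{rr'}$ is not identically zero [2]. The neighborhood of $r$ is $\mathcal N(r)$. Every edge must satisfy
$$\int_0^1\frac{|\Theta_{rr'}(\theta)|^2}{\Theta_{rr}(\theta)\Theta_{r'r'}(\theta)}\,d\theta\ge\rho^2. \tag{2}$$
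The entries of $S$ are $s$ times continuously differentiable, with
$$\|S^{(s)}(\theta)\|_\infty\le\mu\quad\text{for all }\theta. \tag{3}$$
In [1], smoothness is measured by the correlation width
$$\mu_x=\sum_k|k|\,\|R[k]\|_\infty .$$
A finite $\mu_x$ implies (3) with $s=1$ and $\mu=2\pi\mu_x$.

Let $\mathcal M(p,d_{\max},\rho,\mu)$ consist of the processes that satisfy (1)–(3) and whose CIG has degrees at most $d_{\max}$. Let $N^*$ be the smallest $N$ for which some scheme recovers the CIG from $\mathbf x[1],\dots,\mathbf x[N]$ with error probability at most $1/4$ throughout the class. Schemes may use the parameters of the class.

**Standing assumptions.** We fix $B>1$, an integer $s\ge1$ and a number $b>0$. Positive constants $c,C$ depend only on these and may change from line to line. We assume
$$1\le d_{\max}<p,\qquad 0\le\mu\le\rho^{-b},\qquad 0<\rho\le\rho_0(B,s,b),$$
and write $\ell=\log(1/\rho)$. By choosing $\rho_0$ small, we may take $\ell$ larger than any given constant.

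By (1) and (2), every edge has $\|\Theta_{rr'}\|_2\ge\rho/B$, while $\sum_{r'}|\Theta_{rr'}|^2\le1$. Hence no degree exceeds $B^2\rho^{-2}$. We therefore set
$$d=\min\{d_{\max},\rho^{-2}\},\qquad \nu=d\mu+\rho .$$
For integers $q\ge1$ define
$$K_q=\big(\nu\rho^{-1/q}\big)^{1/s},\qquad N_q=(dK_q)^{1-1/q}\Big(\frac{\sqrt{K_q}}{\rho^2}\Big)^{1/q}, \tag{4}$$
and let
$$F=K_1+\sup_{q\ge1}N_q. \tag{5}$$
Taking $q=1$ and $q\to\infty$ gives
$$F\ge\rho^{-2}\sqrt{K_1}\ge\rho^{-2}\ge d,\qquad F\ge d\nu^{1/s}. \tag{6}$$

## 3. Main Results

### 3.1 Necessary Conditions for Reliable Selection

**Theorem 3.1.** *Under the standing assumptions, $N^*\ge\ell^{-C}F$.*

In (5), $K_1$ is the largest lag at which an edge can be placed. The number $K_q$ counts the frequency bands over which a chain of $q$ couplings, each of size $\rho^{1/q}$, can vary independently. The term $N_q$ is a weighted geometric mean of the number of unknowns per node, $dK_q$, and the cost of testing on $K_q$ bands, $\sqrt{K_q}/\rho^2$.

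The processes used in the proof satisfy $R[-k]=R[k]$. The bound holds even if all of the graph is known except for one edge.

### 3.2 Sufficient Condition for Reliable Selection

The scheme rests on an estimator of $\|(S_T^{-1})_{rr'}\|_2$ for small sets $T$. This estimator expands the inverse in a Neumann series and splits each factor by frequency resolution. It keeps only the products whose combined resolution is low enough, and it estimates different factors from different parts of the record. Section 4.2 gives the details.

Let $d_1=\min\{d_{\max},\lfloor B^2\rho^{-2}\rfloor\}$. For each node $r$, start from $T=\{r\}$ and proceed as follows, using a new stretch of data in every round.

- In each of $\lceil12B^3\ell\rceil$ rounds, estimate $\|(S_{T\cup\{r'\}}^{-1})_{rr'}\|_2$ for all $r'\notin T$. Add to $T$ the $d_1$ nodes with the largest estimates, or all remaining nodes if there are fewer.
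- In one last round, estimate $\|(S_T^{-1})_{rr'}\|_2$ for $r'\in T\setminus\{r\}$. Declare $r'$ a neighbor if the estimate exceeds $\rho/(2B)$.

**Theorem 3.2.** *Under the standing assumptions, this scheme recovers the CIG of every process in $\mathcal M(p,d_{\max},\rho,\mu)$ with error probability at most $1/(4p)$ whenever*
$$N\ge\ell^{65}F\log p .$$
*It uses a number of arithmetic operations polynomial in $p$ and $N$.*

We have not optimized the powers of $\ell$.

**Discussion.** If $d\mu\le\rho$, then $F$ has order $\rho^{-2}$, as for independent samples. In general $F\ge\rho^{-2}(d\mu/\rho)^{1/(2s)}$. Up to logarithms, temporal correlation is therefore free exactly when the product $d\mu$ is at most of order $\rho$. For fixed $\mu>0$, the two theorems give the following exponents.

**Corollary 3.3.** *Fix $\mu>0$ and $\alpha\in[0,2]$. Let $\rho\to0$ with $d_{\max}=\lfloor\rho^{-\alpha}\rfloor<p$ and $\log p=\rho^{-o(1)}$. Then $N^*=\rho^{-e_s(\alpha)+o(1)}$, where*
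$$e_s(\alpha)=\alpha\Big(1+\frac1s\Big)+\sup_{q\ge1}\Big[\frac{(2s+1)(2-\alpha)}{2sq}-\frac1{2sq^2}\Big].$$
*This function is linear between the breakpoints $\alpha_q=2-\frac1{2s+1}\big(\frac1q+\frac1{q+1}\big)$, $q\ge1$. It increases from $2+\frac1{2s}$ to $2+\frac2s$.*

For $s=1$ the first phases are:

| Range of $\alpha$ | Hardest chain length | $e_1(\alpha)$ |
|---|---|---|
| $[0,\,3/2]$ | $1$ | $5/2+\alpha/2$ |
| $[3/2,\,31/18]$ | $2$ | $11/8+5\alpha/4$ |
| $[31/18,\,65/36]$ | $3$ | $17/18+3\alpha/2$ |

The next result concerns the smoothness measure of [1] itself.

**Corollary 3.4.** *Replace (3) by $\mu_x\le\mu_0$ for a fixed $\mu_0>0$. Let $\rho\to0$ with $\log p=\rho^{-o(1)}$.*

1. *If $d_{\max}=\lfloor\rho^{-\alpha}\rfloor<p$ for a fixed $\alpha\in(0,2]$, then $N^*\ge d_{\max}^{\,2-o(1)}$.*
2. *If the degree is unrestricted and $p>\rho^{-2}$, then $N^*=\rho^{-4+o(1)}$.*

For $\mu_0=0$, the answer in the second case is $\rho^{-2+o(1)}$. Thus an arbitrarily small fixed correlation width doubles the exponent. We do not claim matching bounds for this moment class at intermediate degrees.

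## 4. Proofs

We use four standard facts.

**(F1) Approximation [16].** Let $\mathcal F_L$ be the Fejér mean, which multiplies the $k$-th Fourier coefficient by $(1-|k|/L)_+$. Put $\mathcal V_L=2\mathcal F_{2L}-\mathcal F_L$. For a periodic $C^s$ matrix function $H$, the polynomial $\mathcal V_LH$ has degree less than $2L$, and
$$\sup\|H-\mathcal V_LH\|\le CL^{-s}\sup\|H^{(s)}\|,\qquad \sup\|H'\|\le C\,\sup\|H\|^{1-1/s}\,\sup\|H^{(s)}\|^{1/s}.$$
The matrix forms follow by applying the scalar ones to $u^*Hv$.

**(F2) Gaussian matrices [17].** Suppose the entries of an $m\times D$ matrix are jointly centered Gaussian with covariance at most $\sigma^2I$. A net argument bounds its norm by $C\sigma(\sqrt m+\sqrt D+\sqrt x)$ with probability at least $1-e^{-x}$. If the entries are independent standard normal and $m\le D$, all singular values lie within $\sqrt m+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$.

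**(F3) Quadratic forms [18].** Let $y$ be real centered Gaussian with covariance at most $BI$. Fix a real vector $z$, a matrix $A$ and $\Lambda\ge1$. With probability at least $1-e^{-2\Lambda}$, the form $(y+z)^TA(y+z)$ differs from its mean by at most
$$C\sqrt\Lambda\,\big(\|A\|_F+\|Az\|+\|A^*z\|\big)+C\Lambda\|A\| .$$
This is the Hanson–Wright inequality combined with a Gaussian tail bound for the linear term.

**(F4) Hypercontractivity [19].** Let $X,Y$ be jointly Gaussian vectors with canonical correlations at most $\epsilon$. Then
$$\Pr(X\in\mathcal A,\,Y\in\mathcal B)\le\Pr(X\in\mathcal A)^{1/(1+\epsilon^2)}\Pr(Y\in\mathcal B)^{1/2}.$$

### 4.1 Proof of Theorem 3.1

We construct two priors on the class, one supported on processes with the edge $\{1,2\}$ and one on processes without it. If the resulting laws of $N$ samples are at total variation distance less than $1/2$, then $N^*>N$.

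All SDMs below have eigenvalues in $[B^{-1/2},B^{1/2}]\cap[1/2,2]$. Multiplying them by $B^{1/2}$ gives (1) and changes only constants. Unused nodes carry independent white noise.

**Step 1: A background model.** Fix a small constant $\varepsilon>0$, and then a much smaller constant $c_1>0$. Suppose first that $d$ exceeds a large constant. Let $D+2$ be the largest power of $4$ not exceeding $c_1d$.

Let $H$ be the Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$ of order $D+2$. It is symmetric and orthogonal, has entries $\pm(D+2)^{-1/2}$, and fixes $\mathbf 1$. Let $h_1$ be the normalized all-ones vector and $h_2$ a normalized balanced sign vector. On $D+4\le d$ nodes define
$$\Theta_0=\begin{pmatrix}I_2&\varepsilon(h_1\ h_2)^T\\ \varepsilon(h_1\ h_2)&I+\varepsilon H\end{pmatrix}.$$
Then $\|\Theta_0-I\|\le2\varepsilon$. The entry for the pair $\{1,2\}$ is zero. All other off-diagonal entries have modulus at least $\varepsilon\rho/\sqrt{c_1}$, which is as large a multiple of $\rho$ as we wish.

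For $r=1,2$, let $u_r$ be $(0,0,h_r^T)^T$, normalized in the inner product given by $\Theta_0$. Then $u_1^T\Theta_0u_2=0$. Choose a matrix $U_0$ whose $D$ columns are $\Theta_0$-orthonormal and $\Theta_0$-orthogonal to $u_1,u_2,e_1,e_2$.

For a matrix $W$ with $D$ rows, put $U=(u_1,u_2,U_0W)$. The first two rows of $\Theta_0U$ are $\kappa_1e_1^T$ and $\kappa_2e_2^T$, with $\kappa_r\ge\varepsilon/2$. For a small symmetric matrix $M$, consider
$$\Theta=\Theta_0+\Theta_0UMU^T\Theta_0 . \tag{7}$$
It satisfies
$$\Theta_{12}=\kappa_1\kappa_2M_{12},\qquad \Theta^{-1}=\Theta_0^{-1}-UM(I+U^T\Theta_0UM)^{-1}U^T. \tag{8}$$

If $d$ is bounded by a constant, we use two nodes instead, with $\Theta_0=I_2$, $u_r=e_r$ and no $W$. In both cases the entries of $u_1,u_2$ are at most $C/\sqrt d$ in modulus.

**Step 2: Two simple bounds and a reduction.** White noise with a single edge of strength $\rho$ has Kullback–Leibler divergence $O(N\rho^2)$ from white noise with no edge. Hence $N^*\ge c\rho^{-2}$.

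Next we show $N^*\ge\ell^{-C}K_1$. We may assume $K_1\ge2$, so that $\nu\le2d\mu$. Compare the SDM $\Theta_0^{-1}$ with
$$\Theta_0^{-1}+C_0\rho\cos(2\pi N\theta)\,(u_1u_2^T+u_2u_1^T).$$
The two differ only at lags $\pm N$, so they give the same law to $N$ samples. The inverse of the second has the form (7) with $U=(u_1,u_2)$, where $I+M$ is the inverse of the $2\times2$ matrix with unit diagonal and off-diagonal entry $C_0\rho\cos(2\pi N\theta)$.

For $C_0$ large in terms of $\varepsilon$, the edge $\{1,2\}$ satisfies (2). All entries of $\Theta$ change by $O(\rho)$, so the other edges satisfy (2) if $c_1$ is small. Condition (3) holds when $C\rho N^s/d\le\mu$, which proves the claim.

It remains to show $N^*\ge\ell^{-C}N_q$. Put $m_q=N_q/K_q$. For a small constant $c_2$ and a large constant $C_1$, we may assume
$$q\le c_2\ell,\qquad K_q\ge\ell^{C_1},\qquad m_q\ge\ell^6,\qquad\text{and}\quad m_q\le d\ \text{ if }q\ge2. \tag{9}$$
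The other cases are covered as follows.

- We have $N_q=dK_q(\rho^2d\sqrt{K_q})^{-1/q}$ and $\rho^3\le\rho^2d\sqrt{K_q}\le\rho^{-C}$. Since $K_q$ decreases in $q$, we get $N_q\le CN_{\lfloor c_2\ell\rfloor}$ for $q>c_2\ell$.
- If $K_q<\ell^{C_1}$, then $N_q\le\ell^{C_1}\rho^{-2}$.
- If $m_q<\ell^6$, then $N_q\le\ell^6K_1$.
- If $m_q>d$, then (4) gives $N_q\le\sqrt{K_q}/\rho^2\le N_1$.

Under (9) we have $\nu\le2d\mu$, and $d\ge\ell^6$ whenever $q\ge2$. Set
$$\lambda=(C_0\rho)^{1/q},\qquad K=\lfloor\ell^{-C_1}K_q\rfloor,\qquad m=\lfloor c_3m_q\rfloor,\qquad N=\lfloor K(m-2)/2\rfloor,$$
where $c_3$ is a small constant. Then $N\ge\ell^{-C}N_q$. By the choice of $c_2$, the number $\lambda$ is at most a small constant $\lambda_0$.

**Step 3: The chains.** For $\sigma\in\{0,1,-1\}$, define a weighted adjacency matrix $A_\sigma$ on the vertices $1,2$ and $2(q-1)$ hidden vertices.

- The hidden vertices form two disjoint paths with $q-1$ vertices each and unit weights.
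- Vertex $1$ is joined with weight one to the start of the first path.
- If $\sigma=\pm1$, vertex $2$ is joined with weight $\sigma$ to the end of the first path. If $\sigma=0$, it is joined with weight one to the end of the second path.

For $q=1$, put $A_\sigma=\sigma(e_1e_2^T+e_2e_1^T)$ and omit $W$. In all cases $\|A_\sigma\|\le2$.

Let $\Pi$ be the coordinate projection onto the hidden vertices. The entries of $A_\sigma(\Pi A_\sigma)^k$ are weighted counts of walks of length $k+1$ with hidden interior. Therefore:

> **(W)** The $(1,1)$ and $(2,2)$ entries of $A_\sigma(\Pi A_\sigma)^k$ do not depend on $\sigma$. The $(1,2)$ entry is $\sigma a_k$, where $0\le a_k\le2^{k+1}$, $a_k=0$ for $k<q-1$, and $a_{q-1}=1$.

For $0\le\tau\le\lambda$ define
$$M_\sigma(\tau)=\tau A_\sigma(I-\tau\Pi A_\sigma)^{-1}=\sum_{k\ge0}\tau^{k+1}A_\sigma(\Pi A_\sigma)^k .$$
This matrix is symmetric, with norm at most $4\lambda\le1/4$. Its $(1,2)$ entry vanishes for $\sigma=0$ and has modulus at least $\tau^q$ otherwise.

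Let $k_0=\lceil\ell^2\rceil$. Convolve the indicator of $[5/16,11/16]$ with $k_0+1$ centered uniform densities of half-width $1/(16(k_0+1))$. The result $\varphi$ takes values in $[0,1]$, vanishes outside $[1/4,3/4]$, and equals one on $[3/8,5/8]$. It satisfies $|\varphi^{(k)}|\le(Ck_0)^k$ for $k\le k_0$.

Divide $[0,1/2]$ into $K$ equal bands. On each band, let $\tau(\theta)$ be $\lambda$ times a rescaled copy of $\varphi$. Each band receives its own $\sigma$ and its own matrix $W$ from
$$\mathcal W=\big\{W\in\mathbb R^{D\times2(q-1)}:\ \|W\|\le C_2,\ \|U_0W\|_\infty\le\ell/\sqrt d\,\big\},$$
where $C_2$ is a large absolute constant. Define $\Theta(\theta)$ by (7) with $M=M_\sigma(\tau(\theta))$, and extend it evenly and periodically.

Under the null hypothesis, all bands have $\sigma=0$. Under the alternative, they have independent uniform signs. The law of $W$ is specified in Step 6.

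**Step 4: These processes belong to the class.** The eigenvalue bounds hold when $\varepsilon$ and $\lambda_0$ are small. On at least half of all frequencies $\Theta=\Theta_0$, so the background edges satisfy (2).

By (8), the edge $\{1,2\}$ is absent under the null. Under the alternative, $|\Theta_{12}|\ge\kappa_1\kappa_2C_0\rho$ on a quarter of all frequencies. This gives (2).

By (8), $S=\Theta_0^{-1}+U\big(\sum_{j\ge1}B_j\tau^j\big)U^T$ for matrices with $\|B_j\|\le C^j$. The Leibniz rule gives $|(\varphi^j)^{(k)}|\le(Ck_0j)^k$. The rows of $U$ have norm at most $\ell^2/\sqrt d$. Summing over $j$, we obtain for $1\le k\le k_0$
$$\|S^{(k)}\|\le(Ckk_0K)^k,\qquad \|S^{(k)}\|_\infty\le\frac{\ell^4\lambda}{d}(Ckk_0K)^k. \tag{10}$$
Since $\lambda K_q^s\le C\nu\le Cd\mu$, condition (3) holds when $C_1$ is large.

**Step 5: Independent frequencies.** Consider the circular Gaussian process of length $2N$ with spectrum $S(j/2N)$. Its covariance at lag $k$ is $\sum_jR[k+2Nj]$. The covariance matrices of its first $N$ samples and of the actual observations therefore differ, in Frobenius norm, by at most $N\sum_{|k|>N}\|R[k]\|_F$.

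We have $N/K\ge\ell^5$. Applying (10) at order $k_0$ bounds this difference by $CN^2\sqrt d\,e^{-k_0}$, which tends to zero because $N,d\le\rho^{-C}$. Both covariances are at least $I/2$. By Pinsker's inequality, the two laws are at total variation distance $o(1)$ as $\rho\to0$, uniformly over our construction.

We may thus give the observer the entire circular process. Since $S$ is real, the suitably scaled real and imaginary parts of its Fourier transform are independent real Gaussian vectors with covariances $S(j/2N)$. Each band contains at most $m$ of them. We pad to exactly $m$ by adding vectors with $\tau=0$.

Express these vectors in a $\Theta_0$-orthonormal basis that begins with $u_1,u_2,U_0$, and discard the remaining coordinates, which are pure noise. One band then consists of independent vectors $(y_i,x_i)\in\mathbb R^2\times\mathbb R^D$, $i\le m$, with precision matrices
$$\Omega_i=I+VM_\sigma(\tau_i)V^T,\qquad V=\operatorname{diag}(I_2,W).$$

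**Step 6: One band.** Suppose $q\ge2$. Given $\sigma$, choose $W\in\mathcal W$, independently across bands, with density proportional to
$$e^{-D\|W\|_F^2/2}\prod_i(\det\Omega_i)^{-1/2}.$$
This choice cancels the determinants in the likelihood. Let $X$ have rows $x_i^T$, and put $v_i=(y_i,W^Tx_i)$. The joint density of $(W,X,y)$ is proportional to $\mathbf 1_{\mathcal W}J_\sigma$, where
$$J_\sigma=\exp\Big\{-\tfrac12\Big(D\|W\|_F^2+\|X\|_F^2+\|y\|^2+\sum_iv_i^TM_\sigma(\tau_i)v_i\Big)\Big\}.$$
Call this law $P_\sigma$.

Put $G=XX^T/D$ and $\mathcal X=\{\|G-I\|\le\eta\}$, where $\eta=C\sqrt{m/D}$ with $C$ large. By (9), $\eta\le1$ if $c_3$ is small. Let $\widetilde P_\sigma$ have density proportional to $\mathbf 1_{\mathcal X}J_\sigma$, with $W$ unrestricted.

*The two laws are close.* Under $P_\sigma$ and given $W$, the $x_i$ are standard Gaussian on the orthogonal complement of the range of $W$. On that range, which has dimension at most $2q\le m$, their covariance is at most $2I$. So (F2) gives $P_\sigma(\mathcal X^c)\le Ce^{-m}$.

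For $X\in\mathcal X$ we have $\sum_i\|v_i\|^2\le2(\|y\|^2+D\|W\|_F^2)$. Under $\widetilde P_\sigma$ and given $X$, the pair $(y,\sqrt DW)$ is therefore centered Gaussian with covariance at most $2I$. By (F2) and a union bound over entries, $\widetilde P_\sigma(\mathcal W^c)\le e^{-c\ell^2}$.

The two laws agree when conditioned on $W\in\mathcal W$ and $X\in\mathcal X$. Hence
$$\mathrm{TV}(P_\sigma,\widetilde P_\sigma)\le e^{-c\ell^2}. \tag{11}$$

*Integrating out $W$.* Put $\mathsf T=\operatorname{diag}(\tau_i)$ and
$$\mathbf A=\mathsf T\otimes A_\sigma,\quad \boldsymbol\Pi=I\otimes\Pi,\quad \mathbf G=G\otimes\Pi,\quad \mathbf E=\mathbf G-\boldsymbol\Pi,\quad \mathbf M=\mathbf A(I-\boldsymbol\Pi\mathbf A)^{-1}.$$
Under the weight $e^{-D\|W\|_F^2/2}$, the stacked vector $v$ is Gaussian with covariance $\mathbf G$. Its mean $\tilde y$ is $y$ padded with zeros. Since $\|\mathbf G\|\|\mathbf M\|<1$,
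$$\mathrm E\,e^{-v^T\mathbf Mv/2}=\det(I+\mathbf{GM})^{-1/2}\exp\big\{-\tfrac12\tilde y^T\mathbf M(I+\mathbf{GM})^{-1}\tilde y\big\}.$$

Now $I+\mathbf{GM}=(I+\mathbf{EA})(I-\boldsymbol\Pi\mathbf A)^{-1}$. Its determinant involves $A_\sigma$ only through $\Pi A_\sigma\Pi$, so it does not depend on $\sigma$. Moreover,
$$\mathbf M(I+\mathbf{GM})^{-1}=\mathbf A(I+\mathbf{EA})^{-1}=\sum_{k\ge0}\mathsf T\big((I-G)\mathsf T\big)^k\otimes A_\sigma(\Pi A_\sigma)^k .$$

Let $y^{(1)},y^{(2)}\in\mathbb R^m$ collect the first and second coordinates of the $y_i$. By (W), the density of $(X,y)$ under $\widetilde P_\sigma$ is proportional to its density under $\widetilde P_0$ times $e^{-\sigma\xi}$, where
$$\xi=y^{(1)T}\Psi y^{(2)},\qquad \Psi=\sum_{k\ge q-1}a_k\,\mathsf T\big((I-G)\mathsf T\big)^k .$$
On $\mathcal X$,
$$\|\Psi\|_F\le\psi:=2\sqrt m\,(2\lambda)^q\eta^{q-1}. \tag{12}$$
For $q=1$, the same conclusions hold directly, with $\widetilde P_\sigma=P_\sigma$, $\Psi=\mathsf T$ and no factor $\eta$.

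The normalizing constants for $\sigma=\pm1$ are equal, by the symmetry $y^{(2)}\mapsto-y^{(2)}$. Averaging over the sign thus gives the likelihood ratio $\cosh\xi/\mathrm E_0\cosh\xi$, where $\mathrm E_0$ refers to $\widetilde P_0$.

Under $\widetilde P_0$ and given $X$, the vectors $y^{(1)},y^{(2)}$ are independent centered Gaussians with covariances at most $2I$. For small $\psi$, we therefore have $\mathrm E_0\xi^8\le C\psi^8$ and $\mathrm E_0\cosh^4\xi\le C$. Using $\cosh\xi-1\le\xi^2\cosh\xi$ and Cauchy–Schwarz, the $\chi^2$-divergence for one band is at most
$$\mathrm E_0(\cosh\xi-1)^2\le C\psi^4 .$$

**Step 7: All bands.** By independence across bands, Step 5 and (11), the two hypotheses are at total variation distance at most
$$\tfrac12\big(e^{CK\psi^4}-1\big)^{1/2}+2Ke^{-c\ell^2}+o(1). \tag{13}$$
Since $m_q^q=d^{q-1}\rho^{-2}K_q^{-1/2}$, inequality (12) gives
$$\sqrt K\,\psi^2\le(Cm)^q\,d^{1-q}\rho^2\sqrt{K_q}=(Cm/m_q)^q .$$
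For small $c_3$ and $\rho_0$, the bound (13) is less than $1/2$. ∎

### 4.2 Proof of Theorem 3.2

In this section $D=\lceil d\ell^2\rceil$. Put
$$\Lambda=2\ell^2\log p,\qquad Q=\lceil4B\ell\rceil,\qquad n=\lceil\ell^{60}\Lambda F\rceil .$$

**Proposition 4.1.** *Fix a set $T$ with $|T|\le D$, and $r,r'\in T$. From $4Qn$ consecutive samples, one can estimate $\|(S_T^{-1})_{rr'}\|_2$ to within $\rho/\ell$, with failure probability at most $e^{-\Lambda}$.*

*Proof.* Write $S$ for $S_T$ and $g=(S^{-1})_{rr'}$. By (3), $\|S^{(s)}\|\le D\mu\le2\ell^2\nu$.

**Step 1: Approximating the inverse.** Set
$$\delta=\ell^{-10}\rho,\quad \nu'=\ell^8\nu,\quad \bar L=(\nu'/\delta)^{1/s},\quad L_0=\Big\lceil\min\Big\{\bar L,\frac n{\ell^{12}D\Lambda}\Big\}\Big\rceil,\quad L_j=2^jL_0 .$$
By (5) and (6),
$$L_0^s\ge\nu',\qquad L_0\le\frac{2n}{\ell^{12}D\Lambda},\qquad n\ge8\Lambda\bar L .$$
Define weights $w_0=1$ and $w_j=L_j^s/\nu'\ge2^j$ for $j\ge1$. Let $J$ be the largest index with $w_J\le1/\delta$. Then $J\le C\ell$ and $L_J\le2\bar L$.

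Put
$$\Gamma_0=I-B^{-1}\mathcal V_{L_0}S,\qquad \Gamma_j=B^{-1}(\mathcal V_{L_{j-1}}S-\mathcal V_{L_j}S)\quad(1\le j\le J).$$
These matrices sum to $I-B^{-1}\mathcal V_{L_J}S$. By (F1),
$$\|\Gamma_0\|\le1,\qquad \|\Gamma_j\|\le\ell^{-5}/w_j\quad(j\ge1),\qquad \|S-\mathcal V_{L_J}S\|\le\delta .$$
The Neumann series $B^{-1}\sum_{k=0}^Q(\sum_j\Gamma_j)^k$ is therefore within $C\delta$ of $S^{-1}$.

Expand this series in words $\mathbf j=(j_1,\dots,j_k)$ of length $k\le Q$. Call a word *admissible* if $\prod_aw_{j_a}\le1/\delta$. An inadmissible word contributes at most $\delta\prod_a(w_{j_a}\|\Gamma_{j_a}\|)$. All such words together contribute at most $\delta\sum_{k\le Q}(1+J\ell^{-5})^k\le C\ell\delta$. Thus, at every frequency,
$$\Big|g-B^{-1}\sum_{\mathbf j\text{ admissible}}e_r^T\Gamma_{j_1}\cdots\Gamma_{j_k}e_{r'}\Big|\le C\ell\delta. \tag{14}$$

**Step 2: The estimator.** Take $2Q$ pieces of the record, each of length $n$, separated by gaps of length $n$. For a given $L$, cut a piece into $m=\lfloor n/L\rfloor$ segments $x_1,\dots,x_m$ of length $L$. Form the averaged periodogram
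$$\widehat P_L(\theta)=\frac1m\sum_{i=1}^m(E_\theta x_i)(E_\theta x_i)^*,\qquad E_\theta x=L^{-1/2}\sum_{t=1}^Lx[t]e^{-2\pi\mathrm it\theta}.$$
Its mean is $\mathcal F_LS$. All lengths we use have $m\ge\Lambda$. Replacing each Fejér mean in $\Gamma_j$ by its estimate from piece $a$ gives a Hermitian matrix $\widehat\Gamma_{a,j}$.

Let $\hat g$ be the approximation of $g$ in (14), with the factor at position $a$ replaced by $\widehat\Gamma_{a,j_a}$. Form $\hat g'$ in the same way from pieces $Q+1,\dots,2Q$.

Evaluate these functions on a uniform grid of $\lceil n/\delta\rceil$ frequencies. Write $\operatorname{av}$ for the grid average, $\langle f,h\rangle=\operatorname{av}f\bar h$, and $\|\cdot\|_\circ$ for the associated norm. For matrix functions, $\|\Phi\|_\circ^2=\operatorname{av}\|\Phi\|_F^2$. Our estimate is
$$\big(\operatorname{Re}\langle\hat g,\hat g'\rangle\big)_+^{1/2}.$$
By (F1), $g$ has Lipschitz constant at most $C(\ell^2\nu)^{1/s}\le n$. Hence $\|g\|_\circ$ is within $\delta$ of $\|g\|_2$.

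Each probabilistic bound below fails with probability at most $e^{-2\Lambda}$. We apply these bounds over grid points, coordinates, positions and pairs of words. The number of applications is at most $\Lambda e^{C\ell\log\ell}\le e^\Lambda$, so all of them hold with probability at least $1-e^{-\Lambda}$.

**Step 3: Making the pieces conditionally independent.** Let $\Sigma$ be the joint covariance of the pieces, and let $\Sigma_0$ be its block-diagonal part. Replacing $S$ by $\mathcal V_{\lfloor n/2\rfloor}S$ produces a block-diagonal matrix. So (F1) gives $\|\Sigma-\Sigma_0\|\le C\ell^2\nu/n^s\le\delta$.

For the analysis, we may therefore write the data as $y+z$, with independent
$$y\sim\mathcal N(0,\Sigma_0-\delta I),\qquad z\sim\mathcal N(0,\Sigma-\Sigma_0+\delta I).$$
Given $z$, the pieces are independent, and $\mathrm E[\widehat P_L\mid z]=\mathcal F_LS-\delta I+\widehat P_L^z$. Here $\widehat P_L^z$ is the averaged periodogram of $z$.

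The covariance of $z$ is at most $2\delta I$. For $L\le2L_j$ and deterministic vectors $u,v$, fact (F2) gives$$\|\widehat P_L^z\|\le C\delta\Big(1+\frac{(D+\Lambda)L}n\Big)\le C\delta(1+\ell^{-12}w_j),\qquad |u^*\widehat P_L^zv|\le C\delta\|u\|\|v\| .$$
The second bound uses Cauchy–Schwarz and the one-dimensional case of the first. In particular, $\|\widehat P_L^z\|\le1$.

Write $\overline\Gamma_{a,j}=\mathrm E[\widehat\Gamma_{a,j}\mid z]=\Gamma_j+\Delta_{a,j}$. Then
$$\|\Delta_{a,j}\|\le\min\{C\delta w_j,\ \ell^{-5}\},\qquad |u^*\Delta_{a,j}v|\le C\delta\|u\|\|v\| . \tag{15}$$
Put $\gamma_0=1+\ell^{-4}$ and $\gamma_j=\ell^{-4}$ for $j\ge1$. Both $\Gamma_j$ and $\overline\Gamma_{a,j}$ have norm at most $\gamma_j$, and $(\sum_j\gamma_j)^Q\le2$. For a position $a$ in a word $\mathbf j$, define $\gamma(\mathbf j,a)=\prod_{a'\ne a}\gamma_{j_{a'}}$. Then
$$\sum_{\mathbf j,a}\gamma(\mathbf j,a)\le2Q^2(J+1)\le C\ell^3. \tag{16}$$

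Let $\bar g=\mathrm E[\hat g\mid z]$, and expand it in the matrices $\Delta_{a,j}$. By the second bound in (15) and by (16), the terms with exactly one such factor total at most $C\ell^3\delta$. By the first bound and admissibility, the terms with two or more total at most
$$CQ\,\delta^{-1}\sum_{k\ge2}\big(CQ(J+1)\delta\big)^k\le C\ell^5\delta .$$
Together with (14), this gives
$$|\bar g-g|\le C\ell^5\delta\quad\text{on the grid}. \tag{17}$$
The same holds for $\bar g'=\mathrm E[\hat g'\mid z]$. From now on we condition on a value of $z$ for which these bounds hold.

**Step 4: Fluctuations of one factor.** Let $Z_{a,j}=\widehat\Gamma_{a,j}-\overline\Gamma_{a,j}$. Suppose $u,v,\Phi$ are determined by $z$ and the pieces other than $a$. We claim that
$$|u^*Z_{a,j}(\theta)v|\le C\sqrt{\Lambda L_j/n}\;\|u\|\|v\|,\qquad |\operatorname{av}\operatorname{tr}(\Phi Z_{a,j})|\le C\sqrt{\Lambda/n}\;\|\Phi\|_\circ . \tag{18}$$

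It suffices to treat one periodogram $\widehat P_L$. Both quantities are centered quadratic forms with matrix $A=m^{-1}I_m\otimes A_0$. Since $m\ge\Lambda$, we have $\Lambda\|A\|\le\sqrt\Lambda\|A\|_F$.

For the first bound, take unit vectors $u,v$ and $A_0=E_\theta^*vu^*E_\theta$. Since $E_\theta E_\theta^*=I$ and $\|\widehat P_L^z\|\le1$, each of $\|A\|_F$, $\|Az\|$ and $\|A^*z\|$ is at most $m^{-1/2}$.

For the second, take $A_0=\operatorname{av}E_\theta^*\Phi E_\theta$. Bessel's inequality gives $\|\operatorname{av}E_\theta^*f(\theta)\|^2\le L^{-1}\operatorname{av}\|f(\theta)\|^2$ for every vector function $f$. Applying it to the columns of $A_0$ and to the segments of $z$ yields
$$\|A\|_F^2\le\frac{\|\Phi\|_\circ^2}{mL},\qquad \|Az\|^2\le\frac{\operatorname{av}\operatorname{tr}(\Phi\widehat P_L^z\Phi^*)}{mL}\le\frac{\|\Phi\|_\circ^2}{mL}.$$
The same holds for $A^*z$. Now (18) follows from (F3).

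Applying the first bound in (18) to each coordinate gives $\|Z_{a,j}v\|\le C\ell^{-6}2^{j/2}\|v\|$. Hence
$$\|\widehat\Gamma_{a,j}v\|\le\gamma_j2^{j/2}\|v\|. \tag{19}$$

**Step 5: Fluctuations of a product.** In each admissible word, replace the factors $\widehat\Gamma$ by $\overline\Gamma$ one at a time, in decreasing order of their letters. This expresses $B(\hat g-\bar g)$ as a sum, over pairs $(\mathbf j,a)$, of terms
$$f(\theta)=u(\theta)^*Z_{a,j_a}(\theta)v(\theta).$$
The vectors $u,v$ are $e_r,e_{r'}$ multiplied by the factors on either side of position $a$.

Let $\beta$ be the set of other positions not yet replaced. Their letters are at most $j_a$. Different positions use different pieces, so we can apply (19) successively. With $\gamma=\gamma(\mathbf j,a)$, this gives
$$\|u\|\|v\|\le\gamma\sqrt\omega,\qquad \omega=\prod_{a'\in\beta}2^{j_{a'}} .$$
Write $L=L_{j_a}$. The key inequality is
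$$\frac{\Lambda\,\omega\sqrt L}{n}\le\delta^2. \tag{20}$$

If $j_a=0$, then $\omega=1$ and $L\le2\bar L\le2\ell^{18}K_1$. So (20) follows from (6).

If $j_a\ge1$, then $L_1\le\bar L$, and hence $L_0\ge n/(\ell^{12}D\Lambda)$. Let $q$ be the number of nonzero letters at the positions in $\beta\cup\{a\}$, and let $P$ be the product of the corresponding lengths $L_j$. Admissibility gives
$$P\le\big((\nu')^q/\delta\big)^{1/s}\le(\ell^{18}K_q)^q .$$
Since $L$ is the largest of these lengths, $L\ge P^{1/q}$. Using $D\le d\ell^3$, we obtain
$$\frac{\Lambda\omega\sqrt L}{n}=\frac{\Lambda P}{nL_0^{q-1}\sqrt L}\le\frac{\Lambda P^{1-1/(2q)}}{nL_0^{q-1}}\le\rho^2\Big(\frac{\ell^{33}\Lambda N_q}{n}\Big)^q\le\delta^2 .$$
This proves (20).

Let $h$ be any function determined by $z$ and the pieces of the other copy. Apply (18), taking $\Phi=\bar h\,vu^*$ in its second part. With (20), this gives
$$\|f\|_\circ\le C\gamma\delta L^{1/4},\qquad |\langle f,h\rangle|\le C\gamma\delta L^{-1/4}\|h\|_\circ . \tag{21}$$
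Now let $f,f'$ be terms from the two copies. Apply the second bound to the term with the larger $L$, and the first bound to the other. The result is $|\langle f,f'\rangle|\le C\gamma\gamma'\delta^2$.

Summing with (16), we find
$$|\langle\hat g,\hat g'\rangle-\langle\bar g,\bar g'\rangle|\le C\ell^3\delta\,(\|\bar g\|_\circ+\|\bar g'\|_\circ)+C\ell^6\delta^2 .$$
Put $\delta'=\ell^6\delta$. By (17),
$$\big|\langle\hat g,\hat g'\rangle-\|g\|_\circ^2\big|\le2\delta'\|g\|_\circ+(\delta')^2 .$$
The estimate is therefore within $3\delta'$ of $\|g\|_\circ$, and within $3\delta'+\delta\le\rho/\ell$ of $\|g\|_2$. ∎

**Correctness of the search.** Assume for now that every estimate used by the scheme is accurate to within $\rho/\ell$. All sets that occur have size at most $2+d_1\lceil12B^3\ell\rceil\le D$.

For a set $T\ni r$, define
$$\mathcal E(T)=\int_0^1\big(\Theta_{rr}-(S_T^{-1})_{rr}\big)\,d\theta,\qquad \zeta_{r'}=S_{r',T}S_T^{-1}e_r\quad(r'\notin T).$$
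For a set $Y$ disjoint from $T$, let $S_{Y|T}$ be the Schur complement of $S_T$ in $S_{T\cup Y}$. Its eigenvalues lie in $[1,B]$. Block inversion gives
$$(S_{T\cup Y}^{-1})_{Y,r}=-S_{Y|T}^{-1}\zeta_Y,\qquad \mathcal E(T)-\mathcal E(T\cup Y)=\int_0^1\zeta_Y^*S_{Y|T}^{-1}\zeta_Y\,d\theta. \tag{22}$$
Whenever a set contains $r$ and $\mathcal N(r)$, the $r$-th column of the inverse of the corresponding submatrix agrees with that of $\Theta$. Taking $Y=\mathcal N(r)\setminus T$ in (22) therefore yields
$$\frac{|Y|\rho^2}{B^2}\le\sum_{r'\in Y}\|\Theta_{r'r}\|_2^2\le\mathcal E(T)\le\sum_{r'\in Y}\|\zeta_{r'}\|_2^2. \tag{23}$$

By (22), the true score of $r'$ lies between $\|\zeta_{r'}\|_2/B$ and $\|\zeta_{r'}\|_2$. Consider the $|Y|\le d_1$ nodes with the largest estimated scores. Comparing them with $Y$ and using (23), the vector of their true scores has Euclidean norm at least
$$\frac{\sqrt{\mathcal E(T)}}B-\frac{2\rho\sqrt{|Y|}}\ell\ge\frac{\sqrt{\mathcal E(T)}}{2B}.$$
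By (22), one round thus reduces $\mathcal E$ by at least $\mathcal E/(4B^3)$.

Initially $\mathcal E\le1$. After $\lceil12B^3\ell\rceil$ rounds, $\mathcal E\le\rho^3<\rho^2/B^2$, so (23) forces $\mathcal N(r)\subseteq T$. The last round then estimates the norms $\|\Theta_{rr'}\|_2$. Each is either zero or at least $\rho/B$, so the threshold selects exactly $\mathcal N(r)$.

**Dependence between rounds.** The set $T$ used in a round depends on earlier data from all $p$ nodes, whereas Proposition 4.1 concerns a fixed set. To bridge this, separate the rounds by gaps of length $n$.

The nonzero part of column $r$ of $\Theta$ is $S_{\mathcal N(r)\cup\{r\}}^{-1}e_r$. By (F1), its derivative has Euclidean norm at most $C\nu^{1/s}$. The Hermitian matrix $\Theta'$ has at most $d_1+1$ nonzero entries per column. Bounding its norm by its largest absolute column sum gives
$$\|S'\|\le B^2\|\Theta'\|\le C\sqrt d\,\nu^{1/s}$$
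for the full $p\times p$ SDM. By (F1) with $s=1$, and by (1), the canonical correlations across a gap are at most $\epsilon=C\sqrt d\,\nu^{1/s}/n$. By (6), $\epsilon^2D\le1$.

Fix a node and a round, and let $\widehat T$ be the current set. For fixed $T$, let $\mathcal B_T$ be the event that one of the estimates in this round is inaccurate. Proposition 4.1 gives $\Pr(\mathcal B_T)\le pe^{-\Lambda}$. There are at most $p^D$ possible sets, so (F4) and Hölder's inequality give
$$\Pr(\mathcal B_{\widehat T})\le(pe^{-\Lambda})^{1/2}\sum_T\Pr(\widehat T=T)^{1/(1+\epsilon^2)}\le p^{1/2+D\epsilon^2}e^{-\Lambda/2}\le p^{3/2-\ell^2}.$$
Summing over nodes and rounds bounds the error probability by $1/(4p)$.

All nodes use the same stretches of data. The total sample size is at most $C\ell Qn\le\ell^{65}F\log p$.

Finally, admissibility depends only on the number of nonzero letters in a word and on their sum. The sum over words can therefore be computed by a recursion over the position and these two integers, which takes polynomial time. ∎

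### 4.3 Proofs of the Corollaries

For Corollary 3.3, we have $\nu\asymp\rho^{-\alpha}$ and $K_1\le CN_1$. Substituting in (4) gives the stated exponent. Its bracket is a concave quadratic in $1/q$ with vertex at $(s+\frac12)(2-\alpha)$. The best $q$ is the one whose reciprocal is nearest to this vertex, which gives the breakpoints.

For the first part of Corollary 3.4, fix $q\ge2$ and let constants depend also on $q,\alpha,\mu_0$. Repeat Steps 3–7 of Section 4.1, but set $\tau=0$ on all bands except one, and take
$$\lambda=\lambda_0,\qquad K=\lfloor d\ell^{-C_1}\rfloor,\qquad m=\lfloor c_3d^{1-1/q}\rfloor .$$
Under the alternative, the edge $\{1,2\}$ has strength at least $c\lambda_0^q/\sqrt K$. This exceeds $\rho$, because $K\le\rho^{-2}\ell^{-C_1}$.

The nonconstant part of $S$ is supported on a set of measure at most $1/K$. Its entries are at most $\ell^C/d$, and (10) bounds their third derivatives by $\ell^CK^3/d$. Thus, for $k\ne0$,
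$$\|R[k]\|_\infty\le\frac{\ell^C}{dK}\min\{1,(K/|k|)^3\}.$$
It follows that $\mu_x\le\ell^CK/d\le\mu_0$ when $C_1$ is large.

Only one band contributes to (13), and (12) gives $\psi^2\le(Cm)^qd^{1-q}$, which is small. Hence $N^*\ge cKm\ge\ell^{-C}d^{2-1/q}$. Since $q$ was arbitrary, the first part follows.

For the second part, the lower bound is the case $\alpha=2$. The upper bound is Theorem 3.2 with $s=1$, $\mu=2\pi\mu_0$ and $d=\rho^{-2}$, for which $F\asymp\rho^{-4}$. ∎

## 5. Conclusions

For well-conditioned Gaussian time series with entrywise smooth spectra, weak edges and a smoothness bound at most polynomial in $1/\rho$, the sample size for graph selection is given by (5), up to logarithmic factors and at every degree. A polynomial-time scheme attains it.

Temporal correlation costs more than independent sampling once the product of the degree and the smoothness bound exceeds the edge strength. At large degrees, the cost is set by chains of weak couplings that mask an edge. We leave open the exact logarithmic factors, and the rate for the moment $\mu_x$ at intermediate degrees.
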